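# BATCH NORMALIZATION CANNOT KEEP DEEP RELU NETWORKS HIGH-RANK, WITH OR WITHOUT SKIP CONNECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch normalization is credited with preserving the rank of deep representations, and batch-normalized resnets are regarded as well-behaved at every depth. We prove that both beliefs fail for fully-connected ReLU networks at initialization, when normalization uses the statistics of the data distribution. We only assume that the inputs have finite variance and are not concentrated on few points. In a deep feedforward net, a fixed fraction of the layers have effective rank below an absolute constant, whatever the width and the input dimension. In a resnet, a fixed fraction of the logarithmic depth is spent in units with bounded effective rank or exponentially large kurtosis. The proof identifies a finite-width mechanism: the network turns exponentially rare inputs into outliers, and amplifies them for as long as its rank stays high.

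## 1 INTRODUCTION

Anonymous (2018), published in revised form as Labatie (2019), proposed to judge an architecture by the distribution of its signal over the data, for one draw of the weights and at finite width. In the experiments of that work, batch-normalized feedforward nets lose effective rank. Batch-normalized resnets keep many directions of variance and nearly Gaussian moments, and the conclusion drawn is that skip connections remove the pathology. Neither observation is proved there.

Rigorous work on rank has mostly supported batch normalization. Daneshmand et al. (2020) proved a rank bound growing with width for linear networks, and reported similar behaviour in experiments with ReLU. Daneshmand et al. (2021) and Meterez et al. (2024) obtained orthogonalization results, again for linear activations. With nonlinear activations, Yang et al. (2019) work at infinite width and fixed batch size, and assume convergence to a symmetric fixed point. Joudaki et al. (2023) pass to finite width under a contraction assumption. The closest result in the other direction is due to Nachum et al. (2024), who show that recentering combined with ReLU can detach one input from the rest of a batch. None of these works treats the full normalization with ReLU at finite width for general data.

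In this paper, we show that no such network remains high-rank, with or without skip connections. We make no assumption of stationarity, of convergence to a fixed point, or of outliers in the data. The constants depend neither on the width nor on the input distribution. The theorems apply even to inputs that are uniform on a sphere, for which the infinite-width network has high rank forever.

## 2 PROPAGATION

The input $\mathbf x=\mathbf x^0\in\mathbb R^{N_0}$ has law $P$. All layers are fully-connected with width $N$, and $\phi(t)=\max(t,0)$. The operation $BN$ gives each channel mean zero and variance one under $P$.

**Feedforward nets.** For $l\ge1$,

$$\mathbf y^l=W^l\mathbf x^{l-1},\qquad \mathbf z^l=BN(\mathbf y^l),\qquad \mathbf x^l=\phi(\mathbf z^l).$$

**Resnets.** We use pre-activation units of $H\ge1$ layers. Let $\mathbf y^0=W^0\mathbf x$ and $\mathbf y^{l,0}=\mathbf y^{l-1}$. For $1\le h\le H$,

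$$\mathbf z^{l,h}=BN(\mathbf y^{l,h-1}),\quad \mathbf x^{l,h}=\phi(\mathbf z^{l,h}),\quad \mathbf y^{l,h}=W^{l,h}\mathbf x^{l,h},\qquad \mathbf y^l=\mathbf y^{l-1}+\mathbf y^{l,H}.$$

We call $\mathbf y^l$ the *stream*.

## 3 INPUT DATA RANDOMNESS – MOMENTS, EFFECTIVE RANK

**Moments.** A bar denotes the average over channels. We write $\mathbf u\cdot\mathbf u'=\overline{\mathbf u\mathbf u'}$, $\|\mathbf u\|^2=\mathbf u\cdot\mathbf u$ and $\hat{\mathbf u}=\mathbf u-\mathbb E_{\mathbf x}\mathbf u$. The central moment of channel $i$ is $\mu_{p,i}(\mathbf u)=\mathbb E_{\mathbf x}\hat{\mathbf u}_i^p$, and $\mu_p(\mathbf u)$ is its average over channels. We scale the input so that $\mu_2(\mathbf x)=1$.

**Effective rank.** If $\Sigma$ is the covariance matrix of $\mathbf u$ under $P$, then

$$r_{\rm eff}(\mathbf u)=\operatorname{Tr}\Sigma\,/\,\|\Sigma\|_{\rm op}.$$

**Granularity.** The input law enters our main theorems through one number. With $\mathbf x,\mathbf x'$ independent, let $D\ge0$ satisfy

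$$P\big[\|\mathbf x-\mathbf x'\|\le e^{-D}\big]\le e^{-N}.\tag{1}$$

Such a $D$ exists for every law without atoms. If $P[\|\mathbf x-\mathbf x'\|\le r]=O(r^a)$ for some $a>0$, then $D=O(N)$. This covers bounded densities on compact manifolds of any positive dimension.

## 4 MODEL PARAMETERS RANDOMNESS

The weights are independent centered Gaussians of variance $2/\text{fan-in}$. Biases and shifts are zero, and scales are one. Almost surely no channel has zero variance before normalization.

**Evolution with depth.** Call $q=\|\hat{\mathbf x}^l\|^2/\mu_2(\mathbf x^l)$ the *energy* of an input. For every draw of the weights,

$$\mathbb E_{\mathbf x}\,q=1.\tag{2}$$

When the effective rank is high, a layer acts on energies approximately as

$$q\longmapsto q+\frac{(\sqrt q-1)^2}{\pi-1}.\tag{3}$$

The fixed point $q=1$ is neutral to first order, in agreement with the large-batch limit in Theorem 3.7 of Yang et al. (2019). To second order it repels from above.

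**Discussion.** Our proofs turn this observation into a contradiction. Suppose that nearly all layers have high rank, and follow exponentially many independent inputs.

– *Separation.* High-rank layers expand small distances, so these inputs become separated by a fixed amount.

– *Selection.* Among exponentially many separated inputs, one receives an energy fluctuation whose size does not vanish with the width.

– *Escape.* By Eq. (3), its energy then grows exponentially, beyond what Eq. (2) allows.

The dynamics of low-rank layers never has to be understood. It is enough to bound the progress that they can undo.

## 5 BATCH-NORMALIZED FEEDFORWARD NETS

**Theorem 1. Effective rank of feedforward nets.** (proof in Appendix C) *There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge C_0$ and $C_0(N+D)\le L\le e^{c_0N}$. Then with probability at least $1-e^{-c_0N}$,*

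$$\#\{1\le l\le L:\ r_{\rm eff}(\mathbf x^l)\le C_0\}\ \ge\ c_0L.$$

*In particular, the harmonic mean of the effective ranks is at most $C_0/c_0$.*

**Discussion.** In each of these layers, one direction holds a fixed share of the variance. Widening the network changes neither this share nor the guaranteed fraction of layers.

The theorem fails if the width is sent to infinity first. For inputs uniform on a sphere of $\mathbb R^{N_0}$, the limiting covariance operator commutes with rotations and annihilates constants. Each nonzero eigenvalue then has multiplicity at least $N_0$, so $r_{\rm eff}\ge N_0$ at every depth.

The constants in Theorem 1 are not of practical size. When the data already contain outliers, we obtain an explicit rank at a depth independent of the width.

**Theorem 2. Explicit bound in the presence of outliers.** (proof in Appendix D) *There are absolute constants $q_*,c_0,C_0>0$ with the following property. Suppose that $P[\|\hat{\mathbf x}\|^2\ge q_*]\ge p>0$ and $N\ge C_0$, and let $L_p=\lceil100\log(2/p)\rceil$. Then with probability at least $1-L_pe^{-c_0N}$, there is $L\le L_p$ such that the harmonic mean of $r_{\rm eff}(\mathbf x^0),\dots,r_{\rm eff}(\mathbf x^L)$ is at most $10$.*

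**Discussion.** Every law with unbounded support satisfies the hypothesis. The outliers may carry an arbitrarily small share of the input variance.

## 6 BATCH-NORMALIZED RESNETS

**Theorem 3. Resnets do not remain well-behaved.** (proof in Appendix E) *There are $c_0,C_0>0$, depending only on $H$, with the following property. Call unit $l$ ill-behaved if*

$$\min\big(r_{\rm eff}(\mathbf y^{l-1}),\,r_{\rm eff}(\mathbf x^{l,1}),\dots,r_{\rm eff}(\mathbf x^{l,H})\big)\le C_0\qquad\text{or}\qquad\mu_4(\mathbf z^{l,1})\ge e^{c_0N}.$$

*Let $N\ge C_0$ and $C_0(N+D)\le\log L\le e^{c_0N}$. Then with probability at least $1-e^{-c_0N}$,*

$$\sum_{l\le L,\ l\text{ ill-behaved}}\frac1l\ \ge\ c_0\log L.$$

**Discussion.** Anonymous (2018) found that sensitivity evolves in a resnet as in a feedforward net of logarithmic depth. Theorem 3 shows that this correspondence extends to the pathology itself. Dilution of the residual path postpones the failure and does not prevent it.

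Unlucky draws of single units cannot account for the result. Their frequency is exponentially small in $N$, whereas $c_0$ does not depend on $N$. The guaranteed depth is exponential in the width, so the theorem is consistent with experiments on a few hundred units. It rules out their extrapolation to all depths.

The proof faces two new difficulties. The channels of the stream are not independent Gaussians, and no single unit can move an input appreciably. We use the fact that the stream of each input is exactly a time-changed Brownian motion, and we carry out the selection continuously over many units.

## 7 CONCLUSION

For batch-normalized ReLU networks at initialization, we have established the following.

– Feedforward nets have bounded effective rank in a fixed fraction of their layers, once the depth is of order $N+D$.

– Resnets have bounded effective rank or extreme kurtosis over a fixed fraction of their logarithmic depth.

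– The failure needs no irregularity in the data, since finite width creates the outliers.

We have not shown that the rank is low in every deep layer, nor that the kurtosis diverges as the feedforward experiments of Labatie (2019) suggest. Convolutions and normalization over small mini-batches are not covered.

## A COMPLEMENTARY DEFINITIONS AND NOTATIONS

**Conventions.** Generic constants $c,C$ depend at most on $H$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-\gamma N}$ for large $N$, where $\gamma>0$ depends only on $H$ and on the auxiliary constants of the proof. We choose $c_0,C_0$ last, so union bounds over $e^{Cc_0N}$ such events are allowed.

**Standard tools.** We use Gaussian concentration and the following facts (Ledoux & Talagrand, 1991; Revuz & Yor, 1999).

– *Sudakov minoration.* If $n$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ca\sqrt{\log n}$.

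– *Time change.* A continuous local martingale in $\mathbb R^N$ started at zero, with bracket $K_tI$, equals $B(K_t)$ for a standard Brownian motion $B$.

– *Exponential inequality.* A real continuous local martingale started at zero satisfies $\mathbb P[\inf_t(M_t+a\langle M\rangle_t)\le-b]\le e^{-2ab}$.

The definition of $r_{\rm eff}$ gives

$$\mathbb E_{\mathbf x,\mathbf x'}\big(\hat{\mathbf u}(\mathbf x)\cdot\hat{\mathbf u}(\mathbf x')\big)^2\le\frac{\mu_2(\mathbf u)^2}{r_{\rm eff}(\mathbf u)},\qquad \operatorname{Var}_{\mathbf x}\overline{\mathbf u}\le\frac{\mu_2(\mathbf u)}{r_{\rm eff}(\mathbf u)}.\tag{4}$$

**Shape.** Let $Z$ be standard normal, and put

$$m_*=\frac1{\sqrt{2\pi}},\qquad v_*=1-\frac1\pi,\qquad\psi(t)=\frac2{v_*}(\phi(t)-m_*)^2.$$

Then $\mathbb E\psi(Z)=1$ and $\mathbb E[Z\psi(Z)]=2m_*/v_*>0$.

For $\xi\in\mathbb R^N$, let $\Delta(\xi)$ be the Wasserstein-2 distance between the empirical law of its channels and the law of $Z$. The *gain* of $\xi$ is $g(\xi)=\overline{\psi(\xi)}-1$. It satisfies $|g|\le C\Delta$ when $\Delta\le1$. A pair $(\xi,\xi')$ is *$\delta$-Gaussian* if its empirical law is within Wasserstein-2 distance $\delta$ of some centered Gaussian law on $\mathbb R^2$ with unit variances.

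**Kernels.** A pre-activation $\mathbf y=W\mathbf u$, where $W$ is independent of the function $\mathbf u$, is called *fresh*. Its kernel is $K(\mathbf x,\mathbf x')=2\hat{\mathbf u}(\mathbf x)\cdot\hat{\mathbf u}(\mathbf x')$. The kernel of the stream is the sum of the kernels of its summands. In both cases we put

$$V=\mathbb E_{\mathbf x}K(\mathbf x,\mathbf x),\qquad q=\frac{K(\mathbf x,\mathbf x)}V,\qquad d^2=\frac{K(\mathbf x,\mathbf x)-2K(\mathbf x,\mathbf x')+K(\mathbf x',\mathbf x')}V,$$

$$\xi(\mathbf x)=\frac{\hat{\mathbf y}(\mathbf x)}{\sqrt{Vq}},\qquad\xi(\mathbf x,\mathbf x')=\frac{\mathbf y(\mathbf x')-\mathbf y(\mathbf x)}{\sqrt V\,d}.$$

If a denominator vanishes, we use an independent standard Gaussian vector instead. Eq. (2) holds in both cases.

**Layers.** A *layer* maps $\mathbf y$ to $\phi(\mathbf z)$, where $\mathbf z=BN(\mathbf y)$. Let

$$\sigma_i^2=\mu_{2,i}(\mathbf y)/V,\qquad m_i=\mathbb E_{\mathbf x}\phi(\mathbf z_i)\in[0,1],\qquad v=2\mu_2(\phi(\mathbf z))\le2.$$

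The centered output, scaled to unit variance, is $\mathbf f(\sqrt q\,\xi)$, where

$$\mathbf f(\mathbf u)=\sqrt{2/v}\,\big(\phi(\mathbf u)/\sigma-m\big).$$

The next fresh pre-activation therefore has $V=v$, energies $\|\mathbf f\|^2$ and distances $\|\mathbf f-\mathbf f'\|$. The layer is *$\epsilon$-regular* if

$$\|\sigma-1\|,\ \|m-m_*\|,\ |v-v_*|\le\epsilon,\qquad P\big[\,|q-1|\le\epsilon,\ \Delta(\xi(\mathbf x))\le\epsilon\,\big]\ge\tfrac34.$$

## B LEMMAS

### B.1 GAUSSIAN SHAPE

**Lemma 1.** *For $\delta\in(0,1)$ there are $\gamma_\delta,\varrho>0$ such that the following hold for large $N$ and all $\Lambda\ge1$.*

*(i) $N$ independent copies of a centered Gaussian pair with unit variances form a $\delta$-Gaussian pair, except with probability $e^{-\gamma_\delta N}$.*

*(ii) Let $\xi_K=B(K)/\sqrt K$ for $|\log K|\le\Lambda$. Except with probability $\Lambda e^{-\delta^2N/40}$, all $\Delta(\xi_K)$ are at most $\delta$. Except with probability $\Lambda e^{-N}$, we have $\|\xi_{K'}-\xi_K\|\le\delta$ whenever $|\log(K'/K)|\le\varrho$.*

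*(iii) Let $Y,Y'$ be continuous local martingales in $\mathbb R^N$ started at zero. Suppose that distinct channels have zero bracket, and that all channels have the same $2\times2$ bracket $\Sigma_t$. Except with probability $\Lambda^2e^{-\gamma_\delta N}$, the pair $(Y/\sqrt{\Sigma_{11}},Y'/\sqrt{\Sigma_{22}})$ is $\delta$-Gaussian at all times when $\Sigma_{11},\Sigma_{22}\in[e^{-\Lambda},e^\Lambda]$.*

**Proof.** In dimension one or two, the distance between the empirical law of $N$ standard Gaussians and their law has mean $o(1)$ and is $N^{-1/2}$-Lipschitz. It therefore exceeds $\delta/2$ with probability at most $e^{-\delta^2N/32}$. Applying a linear map of norm at most $\sqrt2$ gives (i).

On an interval of length $2\varrho$ in $\log K$, the oscillation of $\xi_K$ has mean $O(\sqrt\varrho)$. It is an $O(\sqrt{\varrho/N})$-Lipschitz functional of the underlying white noise. Concentration gives the second claim of (ii), and a grid in $\log K$ then gives the first.

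For (iii), consider one of the $O(\Lambda^2)$ dyadic rescalings of $Y,Y'$, and the times when $\Sigma_{11},\Sigma_{22}\in[1,2]$. For $\vartheta\in\mathbb R^2$, stop the local martingale

$$e^{\vartheta^T\Sigma_t\vartheta/2}\ \overline{\exp\big(\mathrm i(\vartheta_1Y_t+\vartheta_2Y'_t)\big)}$$

when $\Sigma_{11}$ or $\Sigma_{22}$ exceeds $2$. Its real and imaginary parts have bracket at most $C_\vartheta/N$. So w.h.p. the empirical characteristic function is close to $e^{-\vartheta^T\Sigma_t\vartheta/2}$, to any fixed precision and on any fixed finite set of $\vartheta$. By time change and (ii), both marginals are close to Gaussian in Wasserstein-2 distance.

By compactness, some finite set and some precision suffice. Indeed, convergence of the marginals in this distance, together with convergence of the characteristic function at rational points, implies joint convergence in this distance. □

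### B.2 ACTION OF ONE LAYER

**Lemma 2.** *There are absolute constants $\epsilon_0,d_*>0$ with the following properties.*

*(i) If the layer is $\epsilon$-regular and $\epsilon,\Delta(\xi)\le\epsilon_0$, then for all $q\ge0$,*

$$\|\mathbf f(\sqrt q\,\xi)\|^2\ \ge\ q\big(1+g(\xi)-C\Delta(\xi)^2-C\sqrt\epsilon\big)+\tfrac13(\sqrt q-1)^2\ \ge\ \tfrac15.\tag{5}$$

*(ii) Let $(\xi,\xi')$ be $\epsilon_0$-Gaussian, and put $d_{\rm out}=\|\mathbf f(\sqrt q\,\xi+d\xi')-\mathbf f(\sqrt q\,\xi)\|$. If $\|\sigma\|^2\le2$, then $d_{\rm out}^2\ge d^2/20$. If the layer is $\epsilon_0$-regular and $q\ge1/200$, then*

$$d_{\rm out}^2\ge\min\big(\tfrac43d^2,\ d_*^2\big).\tag{6}$$

**Proof of (i).** The channels where $|\sigma_i-1|$ or $|m_i-m_*|$ exceeds $\sqrt\epsilon$ have density at most $2\epsilon$. Their contribution to $\overline{1+\xi^2}$ is at most $C(\Delta^2+\sqrt\epsilon)$. Discarding them gives

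$$\|\mathbf f(\sqrt q\,\xi)\|^2\ge\overline{\psi(\sqrt q\,\xi)}-C(1+q)(\Delta^2+\sqrt\epsilon).$$

Expanding the square in $\psi$,

$$\overline{\psi(\sqrt q\,\xi)}=q(1+g)+\frac{(\sqrt q-1)^2}{\pi-1}+\frac{4m_*}{v_*}\big(\overline{\phi(\xi)}-m_*\big)\sqrt q\,(\sqrt q-1).$$

The last term is at least $-Cq\Delta^2-(\sqrt q-1)^2/20$. Since $1+q\le3q+2(\sqrt q-1)^2$ and $1/(\pi-1)>0.46$, the first inequality follows for small $\epsilon_0$. The second follows from $q/2+(\sqrt q-1)^2/3\ge1/5$.

**Proof of (ii).** Put $T=(\phi(\sqrt q\,\xi+d\xi')-\phi(\sqrt q\,\xi))/d$, so that $d_{\rm out}^2/d^2=(2/v)\|T/\sigma\|^2$. Take any sequence of $o(1)$-Gaussian pairs. Along a subsequence, their empirical laws converge to a Gaussian pair $(A,A')$, and $\sqrt q/d\to\alpha\in[0,\infty]$. The empirical law of $T$ then converges to the law of

$$T_\alpha=\phi(\alpha A+A')-\phi(\alpha A),\qquad T_\infty=A'\mathbf 1_{A>0}.$$

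Symmetry under $(A,A')\mapsto(-A,-A')$ gives $\mathbb E|T_\alpha|=m_*$ and $\mathbb ET_\infty^2=1/2$.

By Cauchy–Schwarz, $d_{\rm out}^2/d^2\ge\big(\overline{|T|}\big)^2/2$, whose lower limit is at least $1/(4\pi)>1/20$. If the layers are $o(1)$-regular and $\alpha=\infty$, Fatou's lemma gives a lower limit of at least $1/v_*>4/3$.

So for small $\epsilon_0$ the ratio is always at least $1/20$. It is at least $4/3$ in a regular layer when $d\le\epsilon_0\sqrt q$. Take $d_*^2=\epsilon_0^2/4000$. □

### B.3 HIGH RANK IMPLIES REGULARITY

**Lemma 3.** *For every $\epsilon>0$ there is $\epsilon'>0$ such that a layer is $\epsilon$-regular under the following conditions:*

*(a) $|\mu_2(\mathbf y)/V-1|\le\epsilon'$;*

*(b) $(\xi(\mathbf x),\xi(\mathbf x'))$ is $\epsilon'$-Gaussian with $Q\otimes Q$-probability at least $1-\epsilon'$, where $dQ=q\,dP$;*

*(c) $r_{\rm eff}(\mathbf y)$ and $r_{\rm eff}(\phi(\mathbf z))$ are at least $1/\epsilon'$.*

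*Moreover, there is $R=R(\epsilon)$ such that for a fresh $\mathbf y=W\mathbf u$ the following holds w.h.p. given $\mathbf u$. We have $\|\sigma\|^2\le2$, and the layer is $\epsilon$-regular if $r_{\rm eff}(\mathbf u),r_{\rm eff}(\phi(\mathbf z))\ge R$.*

**Proof.** Let $o(1)$ refer to $\epsilon'\to0$. By (b), the inputs with $\Delta(\xi)\le\epsilon'$ have $Q$-mass $1-o(1)$, and they contribute $1-o(1)$ to $\mathbb E_Q\|\xi\|^2$. By (a), the other inputs contribute $o(1)$. Hence

$$\mathbb E_Q\,\Delta(\xi)^2=o(1).\tag{7}$$

By Eq. (4), $\mathbb E_{Q\otimes Q}(\xi(\mathbf x)\cdot\xi(\mathbf x'))^2=o(1)$. So most pairs are close to a pair of independent Gaussians. For bounded Lipschitz $F$ with $\mathbb EF(Z)=0$, it follows that

$$\|\mathbb E_QF(\xi)\|^2=\mathbb E_{Q\otimes Q}\big[F(\xi(\mathbf x))\cdot F(\xi(\mathbf x'))\big]=o(1).$$

Truncation and Eq. (7) then give

$$\overline{|\mathbb E_QF(\xi)-\mathbb EF(Z)|}=o(1)\qquad\text{for }F(t)=t^2\text{ and }F=\phi.\tag{8}$$

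Since $\sigma^2=\mathbb E_Q\xi^2$, we get $\mathbb E_{\mathbf x}\|\mathbf z-\sqrt q\,\xi\|^2=\|\sigma-1\|^2=o(1)$. With Eq. (7), this yields $\overline{\phi(\mathbf z)}=m_*\sqrt q+o(1)$ in $L^2(P)$. The left side has variance $o(1)$ by Eq. (4). Thus $\sqrt q\to1$ in $L^2(P)$, which together with Eq. (7) proves the last condition of regularity.

It also follows that $\|m-\mathbb E_Q\phi(\xi)\|=o(1)$. Eq. (8) and $m_i\in[0,1]$ then give $\|m-m_*\|=o(1)$. Finally $\mathbb E_{\mathbf x}\|\phi(\mathbf z)\|^2=1/2+o(1)$, so $v=v_*+o(1)$.

For a fresh layer, (a) holds w.h.p. by Bernstein's inequality, and (b) holds w.h.p. by Lemma 1(i) and Markov's inequality. Let $G$ be a standard Gaussian matrix with $N$ rows, and let $\Sigma$ be the covariance of $\mathbf u$. Chevet's bound and concentration give, w.h.p.,

$$\|G\Sigma^{1/2}\|_{\rm op}\le\sqrt{\operatorname{Tr}\Sigma}+2\sqrt{N\|\Sigma\|_{\rm op}}.$$

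With (a), this gives $1/r_{\rm eff}(\mathbf y)\le4/N+16/r_{\rm eff}(\mathbf u)$, and hence (c). □

### B.4 CHOICE OF A STEP

**Lemma 4.** *Suppose that at most $\theta n/10$ of $n\ge30$ consecutive steps are bad, and that the others are good. Then some step $k$ in the middle third has the following property: every interval of steps containing $k$ has at most a fraction $\theta$ of bad steps.*

*Suppose also that $S_{i+1}\ge\min(S_i+a,S_*)$ at good steps and $S_{i+1}\ge S_i-b$ at bad steps, with $a,b>0$. If $\theta\le a/(4a+4b)$ and the initial value is at least $S_*-an/7$, then $S_k\ge S_*$.*

**Proof.** The union of the intervals with bad fraction above $\theta$ is covered by a subfamily with overlap at most two. This union therefore has at most $n/5$ elements, and we choose $k$ outside it.

Among the $j$ steps preceding $k$, at most $2\theta j$ are bad. Their increments $a$ and $-b$ sum to at least $aj/2$. Unrolling the recursion gives the claim. □

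## C PROOF OF THEOREM 1

We choose a small $\delta$, which determines a number $\omega=c\delta$ below. We then choose $\eta,\theta$ much smaller than $\omega^2$, and set $\epsilon=\eta^2$ and $R=R(\epsilon)$. Regular means $\epsilon$-regular.

Draw $n_{\rm p}=\lceil e^{\delta^2N/100}\rceil$ *probes* $\mathbf x_j$ from $P$, independently of each other and of the weights. They do not affect the network, so we may prove the theorem on this enlarged probability space. Eq. (1), Eq. (2) and Lemmas 1 and 3 show that w.h.p., for all $l\le L$ and $j\ne j'$:

– $\|\mathbf x_j-\mathbf x_{j'}\|\ge e^{-D}$ and $q_l(\mathbf x_j)\le e^N$;

– $(\xi_l(\mathbf x_j),\xi_l(\mathbf x_j,\mathbf x_{j'}))$ is $\epsilon_0$-Gaussian, and $\|\sigma\|^2\le2$;

– layer $l$ is regular if $r_{\rm eff}(\mathbf x^{l-1}),r_{\rm eff}(\mathbf x^l)\ge R$.

Call step $l\ge2$ good if layers $l-1$ and $l$ are regular, and call all other steps bad. A low-rank layer spoils at most three steps. So it suffices to show that more than $\theta L/10$ steps are bad.

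Suppose otherwise, and take $k$ from Lemma 4. The index $k$ depends on later layers. We therefore impose each high-probability event below for all deterministic $k\le L$ at once.

**Separation.** Let $S_l$ be the minimum of $\log d_l^2$ over pairs of probes. At a good step, all probes have $q_l\ge1/5$ by Eq. (5), so Eq. (6) applies. At a bad step, $S_l$ decreases by at most $\log20$. Since $L\ge C_0(N+D)$, Lemma 4 gives $d_k\ge d_*$ for all pairs.

**Selection.** Let $\mathcal J$ be the set of probes with $|q_k-1|\le\epsilon$. Layer $k$ is regular, so Hoeffding's inequality, applied given the weights, yields $|\mathcal J|\ge n_{\rm p}/2$ w.h.p.

Now condition on the probes and on the layers before $k$. These determine $\mathcal J$. The channel means $\overline{\xi_k(\mathbf x_j)}$, for $j\in\mathcal J$, are jointly Gaussian with variance $1/N$. Their pairwise $L^2$ distances are at least $d_*/(2\sqrt N)$. By Sudakov minoration and concentration, their maximum $t$ lies in $[c\delta,\delta]$ w.h.p.

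Let $J$ be the maximizer. Each centered vector $\xi_k(\mathbf x_j)-\overline{\xi_k(\mathbf x_j)}$ is independent of all the channel means. Hence $\Delta(\xi_k(\mathbf x_J)-t)\le\eta$ w.h.p., and

$$g(\xi_k(\mathbf x_J))\ge\mathbb E\psi(Z+t)-1-C\eta\ge t\,\mathbb E[Z\psi(Z)]-C\delta^2-C\eta.$$

Also $\Delta(\xi_k(\mathbf x_J))\le2\delta$. Eq. (5) now gives $q_{k+1}(\mathbf x_J)\ge1+\omega$, with $\omega=c\delta$.

**Escape.** Later layers are independent of $J$. So w.h.p. $\Delta(\xi_l(\mathbf x_J))\le\eta$ for all $k<l\le L$. At a good step with $q_l\ge1+\omega$, Eq. (5) gives $\log q_{l+1}\ge\log q_l+c\omega^2$. At any step with $q_l\ge100$,

$$\sqrt{q_{l+1}}\ge\sqrt{q_l}\ \overline{\phi(\xi_l)}\,/\,\|\sigma\|-\|m\|\ge\sqrt{q_l}/5-1\ge\sqrt{q_l}/10.$$

By the choice of $k$, the first bad step comes only after $1/\theta-2$ good ones, and by then $q_l\ge100$. Induction gives

$$\log q_{k+1+j}(\mathbf x_J)\ge\log(1+\omega)+c\omega^2j/2.$$

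At least $L/4$ steps remain after $k$. For large $C_0$, this contradicts $q_l\le e^N$. □

## D PROOF OF THEOREM 2

Fix a layer $l$, and put $\lambda=1/r_{\rm eff}(\mathbf x^{l-1})$ and $\lambda'=1/r_{\rm eff}(\mathbf x^l)$. Given the previous layers, the channels are independent and identically distributed. We can write $\sigma_i^2=G^T\Sigma G$ and $\xi_i=G^Te$. Here $G$ is a standard Gaussian vector, $e$ is a unit vector depending on the input, $\operatorname{Tr}\Sigma=1$ and $\|\Sigma\|_{\rm op}=\lambda$.

Weight the law of $G$ by $\phi(\xi_i)^a$, for $a=1,2$. The mean of $\sigma_i^2$ becomes $1+a\,e^T\Sigma e\le1+a\lambda$. Jensen's inequality gives

$$\mathbb E\frac{\phi(\xi_i)}{\sigma_i}\ge\frac{m_*}{\sqrt{1+\lambda}},\qquad\mathbb E\frac{\phi(\xi_i)^2}{\sigma_i^2}\ge\frac1{2(1+2\lambda)}.$$

For any fixed $\epsilon>0$, Hoeffding's inequality then shows that w.h.p.

$$\mathbb E_{\mathbf x}\|\mathbf x^l\|^2\le\tfrac12+\epsilon,\qquad\mathbb E_{\mathbf x}\big[\sqrt{q_l}\ \overline{\mathbf x^l}\big]\ge\frac{m_*}{\sqrt{1+\lambda}}-\epsilon,\qquad\|\mathbf x^l\|^2\ge\frac{(1-\epsilon)\,q_l}{2(1+2\lambda)}.\tag{9}$$

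The first two quantities are averages of variables in $[0,1]$. The third bound concerns any one fixed input. To obtain it, cap $\phi(\xi_i)^2$ at a large constant and add a small constant to $\sigma_i^2$ before using Jensen's and Hoeffding's inequalities.

By Eq. (4), $\mathbb E_{\mathbf x}\big(\overline{\mathbf x^l}\big)^2\le\|m\|^2+\lambda'v/2$. Moreover $\|m\|^2=\mathbb E_{\mathbf x}\|\mathbf x^l\|^2-v/2$. Cauchy–Schwarz and Eq. (9) give

$$v\le1+2\epsilon,\qquad v(1-\lambda')\le1-\frac1{\pi(1+\lambda)}+C\epsilon.$$

The function $A(\lambda)=-\log\big(1-\frac1{\pi(1+\lambda)}\big)$ is convex, with $A(0)=0.3831\ldots$ and $A'(0)=-1/(\pi-1)$. For $\lambda'\le1/\pi$, concavity gives $\log(1-\lambda')\ge-\pi A(0)\lambda'$. For larger $\lambda'$, we use $v\le1+2\epsilon$. In both cases,

$$-\log v\ge0.383-0.47\lambda-1.21\lambda'-C\epsilon.$$

We have $\sqrt{q_{l+1}}\ge\sqrt{2/v}\,(\|\mathbf x^l\|-1)$. Choose $\epsilon$ small and $q_*$ large. Then every input that satisfies Eq. (9) and $q_l\ge q_*/2$ obeys

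$$\log q_{l+1}\ge\log q_l+0.38-2.47\lambda-1.21\lambda'.$$

By Markov's inequality, with the stated probability, Eq. (9) holds for all $l\le L_p$ on a set of inputs of mass at least $p/2$ with $q_1\ge q_*$. Suppose that all the harmonic means exceed $10$. Induction on this set gives

$$\log q_{L+1}\ge\log q_*+0.38L-0.368(L+1).$$

At $L=L_p$ the energy exceeds $2/p$, which contradicts Eq. (2). □

## E PROOF OF THEOREM 3

We choose a small $\tau_0<1/20$, then a small $\delta$. These determine a number $\omega=c\delta\sqrt{\tau_0}$ below. We then choose $\eta,\theta$ much smaller than $\omega^2$, and set $\epsilon=\eta^2$. The probes are drawn as in Appendix C. Let $n=\lfloor\log_2L\rfloor$. For $0\le k<n$, *block $k$* consists of the units $2^k<l\le2^{k+1}$.

### E.1 ADAPTATION TO RESNETS

Realize $W^{l,H}$ as the increment of a matrix Brownian motion over $[l-1,l]$, and reveal the other weights of unit $l$ at time $l-1$. Treat $W^0$ likewise on $[-1,0]$, and reveal the probes at the start.

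The centered stream $\hat{\mathbf y}^t$ is then a continuous local martingale. Its channels are orthogonal, and their common bracket $K_t$ is the linear interpolation of the kernels. In particular, $\hat{\mathbf y}^t(\mathbf x)$ is a Brownian motion run at the clock $K_t(\mathbf x,\mathbf x)$. During a unit,

$$dV=v\,dt,\qquad dK(\mathbf x,\mathbf x')=\mathbf f(\mathbf x)\cdot\mathbf f(\mathbf x')\,dV,$$

where $v$ and $\mathbf f(\mathbf x)$ belong to the last layer of the unit. Thus $2\le V_t\le2(t+1)$ for $t\ge0$.

Eq. (1) implies $P[\|\hat{\mathbf x}\|\le e^{-D}/2]\le e^{-N/2}$. The clocks of inputs and of their differences are nondecreasing. By Eq. (1) and Eq. (2), these clocks stay in $[e^{-Cn},e^{Cn}]$ for $0\le t\le2^n$, except on inputs or pairs of mass $Ce^{-N/2}$. So Lemma 1 applies with $\Lambda=Cn$. W.h.p. the following statements hold.

(E1) The probes start at distances at least $e^{-D}$. They have $q\le e^N$ at the end of every block.

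(E2) At all times, the streams of the probes have $\Delta(\xi)\le\delta$, and their pairs $(\xi(\mathbf x_j),\xi(\mathbf x_j,\mathbf x_{j'}))$ are $\epsilon_0$-Gaussian. They satisfy the continuity bound of Lemma 1(ii) with precision $\eta$.

(E3) In every block, all but a fraction $\theta$ of the units are *typical*. This means that their fresh layers satisfy the first sentence of (E2) for all probes.

(E4) In every block, all but a fraction $\theta$ of the units are either ill-behaved or *regular*. A unit is regular if all its layers are $\epsilon$-regular.

(E3), and (E4) for fresh layers, follow from Lemmas 1 and 3 and from Markov's inequality in each block. It remains to check conditions (a) and (b) of Lemma 3 for the stream.

For (a), the local martingale $\mu_2(\mathbf y^t)-V_t$ has bracket increments at most $4\mu_2(\mathbf y^t)\,dV/N$. Stop it when $V$ reaches $2^{i+1}$ or $\mu_2$ reaches $2^{i+2}$. The exponential inequality and a union bound over $i$ show that w.h.p. $\mu_2(\mathbf y^t)/V_t$ stays within any fixed distance of $1$.

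For (b), let $\mathcal B$ be the set of pairs that fail to be $\epsilon''$-Gaussian at some time, for a small $\epsilon''$. Lemma 1(iii) and Markov's inequality give $P\otimes P(\mathcal B)\le e^{-\gamma N}$ w.h.p. Put $\mathbf u=\hat{\mathbf y}^{l-1}/\sqrt{V_{l-1}}$. Then

$$\mathbb E_{\mathbf x,\mathbf x'}\big[\|\mathbf u(\mathbf x)\|^2\|\mathbf u(\mathbf x')\|^2\mathbf 1_{\mathcal B}\big]\le e^{-\gamma N/2}\,\mathbb E_{\mathbf x}\|\mathbf u\|^4\le4N\mu_4(\mathbf z^{l,1})\,e^{-\gamma N/2}.$$

This is negligible unless the unit is ill-behaved. Outside $\mathcal B$ we have $\|\mathbf u\|^2\le(1+\epsilon'')^2q$ for both inputs. Since $\mathbb E_{\mathbf x}\|\mathbf u\|^2$ is close to $1$, condition (b) follows.

**Good blocks.** Call block $k\ge1$ good if at most a fraction $\theta$ of the units are ill-behaved in each of blocks $k-1$ and $k$. A block with a larger fraction contributes at least $\theta/2$ to the sum in Theorem 3. So it suffices to show that more than $\theta n/10$ blocks are bad.

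Suppose otherwise, and take $k$ from Lemma 4. Then $k\ge N$. As before, every high-probability event below is imposed for all deterministic $k$ at once.

Call a unit *clean* if it is regular and typical. It adds at least $1/2$ to $V$, and by Eq. (5) it adds at least $1/10$ to the clock of every probe. Counting the clean units of the preceding block shows that, throughout a good block,

$$V_t\ge t/10,\qquad q_t(\mathbf x_j)\ge1/200.$$

From now on we normalize $q$ and $d^2$ by $\max(V_t,t/10)$ instead of $V_t$. This changes nothing in good blocks. Put $\tau_t=\log\max(V_t,t/10)$. Measured in $\tau$:

– every block lasts at most $14$;

– the clean units of a good block last at least $1/20$ in total;

– its other units last at most $60\theta$ in total.

### E.2 SEPARATION

Let $S$ be the minimum of $\log\min(d^2,\frac34d_*^2)$ over pairs of probes. Since clocks are nondecreasing, we always have $dS\ge-d\tau$.

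In a clean unit of a good block, Eq. (6) applies to every layer. Hence

$$\|\mathbf f(\mathbf x_j)-\mathbf f(\mathbf x_{j'})\|^2\ge\min\big(\tfrac43d_{l-1}^2,\ d_*^2\big).$$

With $\alpha=1-V_{l-1}/V_l$, this gives $d_l^2\ge(1+\alpha/3)\min(d_{l-1}^2,\frac34d_*^2)$.

At block boundaries, $S$ therefore satisfies the recursion of Lemma 4, with $a=c$, $b=14$ and $S_*=\log(\frac34d_*^2)-1$. Its initial value is at least $-2D-C$. Thus $S\ge S_*-1$ throughout block $k$. In every clean unit of that block,

$$\|\mathbf f(\mathbf x_j)-\mathbf f(\mathbf x_{j'})\|\ge c\qquad(j\ne j').\tag{10}$$

### E.3 CORRECTED ENERGY

A fluctuation in the shape of the stream keeps affecting the energy over many units. We account for this by the classical device of solving a Poisson equation. Define $\chi$ by $\mathbb E\chi(Z)=0$ and

$$\chi'(t)=2e^{t^2/2}\int_t^\infty(\psi(u)-1)\,e^{-u^2/2}\,du.$$

Then $\chi$ is $C^2$, and

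$$\chi''-t\chi'=-2(\psi-1),\qquad|\chi'(t)|\le C(1+|t|),\qquad\mathbb E\chi'(Z)=2\mathbb E[Z\psi(Z)]>0.$$

For a probe, put

$$\kappa_t=\log K_t(\mathbf x_j,\mathbf x_j),\qquad\Omega_t=\log q_t+\overline{\chi(\xi_t)}.$$

Note that $|\Omega-\log q|\le C\Delta(\xi)$. Since $d\xi=-\frac12\xi\,d\kappa+e^{-\kappa/2}d\hat{\mathbf y}$, Itô's formula gives

$$d\Omega=(1-g(\xi))\,d\kappa-d\tau+dM,\qquad dM=e^{-\kappa/2}\,\chi'(\xi)\cdot d\hat{\mathbf y}.\tag{11}$$

While $\Delta(\xi)\le1$, we have $d\langle M\rangle\le C\,d\kappa/N$. We stop all martingales if this condition fails, which does not happen on (E2).

Let $w(q)=\min(1,(1-q^{-1/2})^2)$ and $\eta'\in\{\eta,2\delta\}$. Consider a clean unit, in a good block of index at least $k$, whose fresh layers have $\Delta\le\eta'$ for this probe. We claim that throughout the unit,

$$\frac{d\kappa}{d\tau}=\frac{\|\mathbf f\|^2}{q_t}\ge1+g(\xi_t)+\tfrac13w(q_t)-C\big(\eta'+\Delta(\xi_t)^2\big).\tag{12}$$

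At time $l-1$ this follows from Eq. (5), because each fresh layer multiplies the energy by at least $1-C\eta'$. For later times there are two cases.

– If $\|\mathbf f\|^2\le4q_{l-1}$, then $\kappa$ and $\tau$ move by $O(1/l)$ during the unit. Since $l\ge2^N$, the continuity bound in (E2) extends the claim to all $t$.

– Otherwise $q_t\le q_{l-1}+C\|\mathbf f\|^2/l\le\|\mathbf f\|^2/2$. The left side of Eq. (12) is then at least $2$, which exceeds the right side.

Multiply Eq. (12) by $1-g-\eta'$ and use $g^2\le C\Delta^2$. The term of first order in $g$ cancels, and Eq. (11) becomes

$$d\Omega\ge dM+\eta'\,d\kappa+\big[\tfrac14w(q)-C\eta'-C\Delta(\xi)^2\big]d\tau.\tag{13}$$

In every other unit, Eq. (11) still gives

$$d\Omega\ge dM+\eta'\,d\kappa-d\tau.\tag{14}$$

### E.4 SELECTION

Let $t_1$ be the first integer time $t\ge2^k$ at which at least half of the probes have $|q-1|\le\epsilon$ and $\Delta(\xi)\le\epsilon$. Let $\mathcal J$ be the set of these probes. By Hoeffding's inequality given the weights, w.h.p. $t_1$ is no later than the start of the first regular unit of block $k$. So at least $1/20$ of $\tau$-time remains in the block.

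Let $t_2$ be the first later time at which $\max_{j\in\mathcal J}\Omega_j=\omega$. We show that w.h.p. $t_2$ occurs within $\tau$-time $\tau_0$. Suppose that it does not. On this window, Eq. (12) bounds each $q_j$ from below, and $\Omega_j<\omega$ bounds it from above. Thus $q_j=1+O(\delta)$ for all $j\in\mathcal J$.

**The martingales are separated.** Put $\mathbf a_j=\chi'(\xi_j)/\sqrt{q_j}$ and $\mathbf f_j=\mathbf f(\mathbf x_j)$. Then

$$N\,d\langle M_j-M_{j'}\rangle=\|\mathbf a_j\otimes\mathbf f_j-\mathbf a_{j'}\otimes\mathbf f_{j'}\|^2\,d\tau.$$

As $\delta\to0$, uniformly in $j$, we have $\|\mathbf a_j\|^2\to\mathbb E\chi'(Z)^2$ and $\overline{\mathbf a_j}\to\mathbb E\chi'(Z)>0$. So the cosine $\rho$ between $\mathbf a_j$ and $\mathbf a_{j'}$ is at least $-1+c$. If the $\mathbf a$'s are scaled to unit norm, the squared norm above equals

$$\tfrac{1+\rho}2\|\mathbf f_j-\mathbf f_{j'}\|^2+\tfrac{1-\rho}2\|\mathbf f_j+\mathbf f_{j'}\|^2.$$

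By Eq. (10), in clean units and for $j\ne j'$,

$$N\,d\langle M_j-M_{j'}\rangle\ge c\,d\tau-o_\delta(1)\,(d\kappa_j+d\kappa_{j'}).\tag{15}$$

**The maximum increases.** The covariances depend on the past, so Sudakov minoration does not apply directly. We use a soft maximum, as in the proof of the Sudakov–Fernique inequality by Chatterjee (2005). Put

$$\beta=\frac{N\delta}{\sqrt{\tau_0}},\qquad F=\frac1\beta\log\sum_{j\in\mathcal J}e^{\beta\Omega_j},\qquad p_j=e^{\beta(\Omega_j-F)},\qquad E=\frac{\log|\mathcal J|}\beta\ge\frac{\delta\sqrt{\tau_0}}{200}.$$

Initially $F\ge E-C\epsilon$. Itô's formula gives

$$dF=\sum_jp_j\,d\Omega_j+\frac\beta4\sum_{j,j'}p_jp_{j'}\,d\langle M_j-M_{j'}\rangle.$$

Define $d\tilde M=\sum_jp_j\,dM_j$ and $d\tilde\kappa=\sum_jp_j\,d\kappa_j$, both started at zero at time $t_1$. Then $d\langle\tilde M\rangle\le C\,d\tilde\kappa/N$. By the exponential inequality, w.h.p. $\tilde M+\delta\tilde\kappa\ge-\delta\tau_0$ at all times.

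Apply Eq. (13) and Eq. (14) with $\eta'=2\delta$, together with Eq. (15). For small $\delta$, the error term of Eq. (15) costs at most $\delta\,d\tilde\kappa$. Throughout the window we obtain

$$F_t\ge E-C\delta\tau_0+\frac{c\delta}{\sqrt{\tau_0}}\int_{t_1}^t\mathbf 1_{\rm clean}\,\big(1-\max_jp_j\big)\,d\tau.$$

There are two cases.

– If $\max_jp_j\ge1/2$ at some time, then $\max_j\Omega_j\ge F-\beta^{-1}\log2\ge E-C\delta\tau_0$ at that time.

– Otherwise, at the end of the window, $\max_j\Omega_j\ge F-E\ge c\delta\sqrt{\tau_0}-C\delta\tau_0$.

The constants do not depend on $\tau_0$ or $\delta$. For small $\tau_0$, both bounds exceed $\omega=c\delta\sqrt{\tau_0}$ with a suitable $c$. This is a contradiction, so $t_2$ occurs in block $k$.

### E.5 ESCAPE

Let $J$ be a probe with $\Omega_J(t_2)=\omega$. It is determined at the stopping time $t_2$. The later increments of its stream form a time-changed Brownian motion that is independent of the past. W.h.p. the following three statements hold for this probe.

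First, its shape relaxes:

$$\Delta(\xi_t)\le(\delta+\eta)\,e^{-(\kappa_t-\kappa_{t_2})/2}+\eta.\tag{16}$$

To see this, replace $\xi_{t_2}$ by an independent standard Gaussian vector, sorted in the same order. W.h.p. this moves it by at most $\delta+\eta$. The later increments are exchangeable over channels, so the modified process has the empirical laws of a Brownian motion. Lemma 1(ii) applies to it.

Second, in each block, all but a fraction $\theta$ of the units after $t_2$ have $\Delta\le\eta$ in their fresh layers, the fraction being taken of the whole block. This follows from Lemma 1 and Markov's inequality. The unit containing $t_2$ is counted among the exceptions.

Third, the exponential inequality gives $M_t-M_{t_2}+\eta(\kappa_t-\kappa_{t_2})\ge-\omega/10$ for all $t\ge t_2$.

Call a time *active* if Eq. (13) applies to this probe with $\eta'=\eta$. While $\Omega\ge\omega/2$, we have $\log q\ge\omega/2-C\Delta$, and therefore $w(q)\ge c\omega^2-C\Delta^2$. At active times, Eq. (12) gives $d\tau\le2\,d\kappa$. So the exponential term of Eq. (16) costs at most $C\delta^2\le\omega/10$ in total.

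Integrating Eq. (13) and Eq. (14), as long as $\Omega$ has stayed above $\omega/2$,

$$\Omega_t\ge\tfrac45\omega+c\omega^2\int_{t_2}^t\mathbf 1_{\rm active}\,d\tau-\int_{t_2}^t\mathbf 1_{\rm inactive}\,d\tau.$$

Let $t$ lie in block $k+i$. By the choice of $k$, the first integral is at least $c(i-1)_+$, and the second is at most $C\theta(i+1)$. Since $\theta$ is much smaller than $\omega^2$,

$$\Omega_t\ge\tfrac7{10}\omega+c\omega^2(i-1)_+.$$

By continuity, $\Omega$ never falls to $\omega/2$, so this bound holds up to time $2^n$. At least $n/4\ge C_0N/4$ blocks remain after block $k$. For large $C_0$, we get $\log q_{2^n}(\mathbf x_J)>N$, which contradicts (E1). □
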